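\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rp}{R^{\mathrm{price}}_\alpha}
\newcommand{\Rh}{R^{\mathrm{hedge}}_\alpha}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Defn}[Theorem]{Definition}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lem}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Theorem]{Remark}

\begin{document}
\title[Superhedging from stationary returns]{Superhedging from stationary returns:\\ minimax rates without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

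\begin{abstract}
We study the pricing and hedging of a claim from $N$ past returns of $d$ assets which are only known to be stationary. Returns, payoff and positions are bounded, but no ergodicity, mixing or continuity is assumed. A price estimate is penalised by its distance to the interval between the superhedging price and the hedged conditional Average Value at Risk, at level $\alpha$, of the next period. For large $\alpha N$ the minimax expected error, in the worst case over payoffs, is of order $(\alpha N)^{-(2d+2)/(3d+1)}$ if $d\ge2$, and of order $\log(\alpha N)/(\alpha N)$ if $d=1$. The same rates hold for the mean overcharge plus $1/\alpha$ times the mean shortfall of an estimated hedge, and an explicit estimator attains them. For $d\ge2$ the plugin estimator of Ob{\l}\'oj and Wiesel is polynomially suboptimal: its price has worst-case error of order $(\alpha N)^{-(d+1)/(2d)}$, and its hedge can have mean shortfall of order $N^{-2/(d+1)}$. These lower bounds hold for finite arbitrage-free Markov chains. For several periods and strategies in a H\"older ball, we find the minimax rate of the mean overcharge plus the probability of a shortfall, over randomised estimators, up to a logarithm at one critical smoothness.
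\end{abstract}

\maketitle

\section{Introduction}

The seller of a derivative has to choose a price and a hedge, and usually has a single history of returns to go by. She wants her hedged position to be safe, and she does not want to charge more than complete safety would cost. The latter amount is the superhedging price $\pi$. This paper determines how well these two aims can be met when nothing is known about the serial dependence of returns.

The statistical study of $\pi$ was initiated by Ob{\l}\'oj and Wiesel \cite{OW}. Their plugin estimator $\hat\pi_N$ is the least capital which superhedges the claim on the $N$ observed returns. They prove that it is consistent for ergodic Markov chains, and obtain distribution-dependent rates for one asset. They also point out that it is not \emph{financially robust}, since it approaches $\pi$ from below, and that no consistent estimator is eventually above $\pi$ with uniform confidence \cite[Prop.~2.9]{OW}. Their remedy is an estimator built on Wasserstein balls of radius $\eps_N$. For Lipschitz claims and independent or sufficiently fast mixing returns, the proof of \cite[Thm.~3.6]{OW} places it, with high probability, above the hedged Average Value at Risk at a level $\alpha$ and below $\pi+C\eps_N/\alpha$. With $d$ assets, $\eps_N$ is in general at least of order $N^{-1/d}$. This leaves open how unsafe the plugin estimator is, whether a more conservative estimator is provably better, and what the best possible guarantee is.

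We answer these questions for bounded returns, payoffs and positions, assuming only stationarity. Uniform rates may seem out of reach in this generality, because the ergodic theorem has none \cite{Kr}. They exist because the seller's risk concerns the \emph{next} return, and a stationary sequence can only rarely produce an outcome for which its own past gave no warning. We therefore consider the hedged Average Value at Risk $\rho_\alpha$ of the next period, conditional on current information, and measure the distance from an estimate to the interval $[\rho_\alpha,\pi]$. For $d\ge2$ and fixed $\alpha$ we find worst-case errors of order $N^{-a}$ with the following exponents.
\[
\begin{array}{l|c|c|c}
 & a & d=2 & d\to\infty\\ \hline
\text{shortfall of the plugin hedge (time average)} & 2/(d+1) & 2/3 & 0\\
\text{plugin price, with the best constant margin} & (d+1)/(2d) & 3/4 & 1/2\\
\text{best estimator, with or without a hedge} & (2d+2)/(3d+1) & 6/7 & 2/3
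\end{array}
\]
The last line is our main result, Theorem \ref{thm:main}. For independent returns all three errors are $O(1/N)$. Thus dependence gives the plugin hedge a curse of dimensionality, while the optimal exponent stays above $2/3$. The optimal estimator adds to the plugin price a margin which shrinks while that price is stable. It hedges at the centre of gravity of the strategies which this capital makes safe on the sample. Section \ref{sec:multi} extends the method to several periods, which \cite[Sec.~7]{OW} treats for independent returns only, with strategies restricted to a H\"older ball.

Earlier statistical results in this direction rely on independence or mixing. For i.i.d.\ data the scenario approach \cite{CC} bounds the probability of a shortfall, and Bartl and Tangpi \cite{BT} obtain dimension-free rates for hedged risk measures with bounded positions. Bartl and Eckstein \cite{BE} estimate the Average Value at Risk under geometric mixing, and \cite{BBBW} estimates multiperiod laws from independent paths. Closest in technique is constrained online optimisation. Applied here, the bounds of Sinha and Vaze \cite{SV} give order $N^{-1/2}$, up to logarithms, for the average shortfall and for the \emph{signed} average pricing error, in which undercharging offsets overcharging. Balasundaram, Mahendran and Vaze use area and perimeter potentials in the plane \cite{BMV1}. They also cut caps from concentric spheres to force a cumulative violation of order $N^{(d-1)/(2d)}$ for one specific algorithm \cite{BMV2}. Our lower bound cuts caps too. To defeat every estimator, it has to order the cuts so that each forces the hedge to move while the price barely rises.

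We borrow several classical tools. Working with level sets of a cutting-plane model is the idea of \cite{LNN}, and the centre of gravity method is due to Levin \cite{Le} and Newman \cite{Ne}. Counting cuts after enlarging by a ball is in the spirit of \cite{Du,Go}. Splitting a cell after a number of uses resembles the adaptive discretisation of \cite{KSU}. Averaging a sequential rule over window lengths is familiar from universal prediction \cite{MYA}, and Section \ref{sec:multi} uses the randomised halving algorithm \cite{LW}.

Section \ref{sec:plugin} sets up the problem and treats the plugin estimator. Section \ref{sec:impr} constructs the optimal estimator, and Section \ref{sec:multi} contains the multiperiod results. The longer proofs are in Appendix \ref{app}.

\smallskip\noindent
\textbf{Notation.} $B$ is the closed Euclidean unit ball of $\R^d$, $e_k$ are the unit vectors and $Hy$ is the scalar product. Unless stated otherwise, $c,C,N_0$ are positive constants which depend only on $d$ and may change from line to line. We put
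\[
\varphi_d(m)=\begin{cases}\log(2m),&d=1,\\ m^{(d-1)/(d+1)},&d\ge2,\end{cases}
\qquad
\psi_d(m)=\begin{cases}m^{-1}\log m,&d=1,\\ m^{-(2d+2)/(3d+1)},&d\ge2.\end{cases}
\]

\section{The plugin estimator}\label{sec:plugin}

\subsection{Financial robustness}
Let $y_n=r_n-1\in B$ be the net returns of $d$ assets, and let $g:B\to[0,1]$ be a Borel payoff. A \emph{stationary market} is a strictly stationary sequence $(y_n)_{n\ge1}$ together with a $\sigma$-field $\Fc\supseteq\sigma(y_1,\dots,y_N)$. This $\sigma$-field is the information in the market at date $N$, and may contain signals which the statistician does not observe. We write $\Sc$ for the class of all stationary markets. The superhedging price and its plugin estimator are
\begin{align*}
\pi&=\min\{x\ge0\ |\ \exists H\in B:\ x+Hy_1\ge g(y_1)\ \text{a.s.}\},\\
\hat\pi_n&=\min\{x\ge0\ |\ \exists H\in B:\ x+Hy_i\ge g(y_i)\ \text{for all }i\le n\}.
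\end{align*}
Thus $0=\hat\pi_0\le\hat\pi_1\le\dots\le\pi\le1$ a.s. A measurable choice of $H$ attaining $\hat\pi_n$ is a \emph{plugin hedge}.

\begin{Rem}\label{rem:limit}
Suppose that the convex hull of the support of $y_1$ contains $\delta B$ and that $g\le\delta$. Any superhedge with $x\le\delta$ satisfies $x+Hy\ge0$ on $\delta B$, so $\delta|H|\le x\le\delta$. The constraints $x\ge0$ and $H\in B$ are then redundant, and $\pi$ is the unconstrained price of \cite{OW}. Some $\delta>0$ has the first property whenever there is no arbitrage and no redundant asset. After rescaling, our setup therefore covers bounded claims in all such markets with bounded returns, given a lower bound on $\delta$.
\end{Rem}

For $\alpha\in(0,1]$ the hedged conditional Average Value at Risk is
\[
\rho_\alpha=\min_{H\in B}\ \sup_{Q}\int\big(g(y)-Hy\big)\,Q(dy),
\]
where $Q$ ranges over the probability measures with density at most $1/\alpha$ relative to the conditional law of $y_{N+1}$ given $\Fc$. Clearly $\rho_\alpha\le\pi$ a.s. An estimator is a Borel function of $y_1,\dots,y_N$, and may depend on $g$ and $\alpha$.

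\begin{Defn}
For estimators $\hat x\in\R$ and $\hat H\in B$, the shortfall is $\ell(\hat x,\hat H)=(g(y_{N+1})-\hat x-\hat Hy_{N+1})^+$. The price error and the hedging error are
\begin{align*}
\Rp(\hat x)&=\E(\hat x-\pi)^++\E(\rho_\alpha-\hat x)^+,\\
\Rh(\hat x,\hat H)&=\E(\hat x-\pi)^++\alpha^{-1}\E\,\ell(\hat x,\hat H).
\end{align*}
\end{Defn}

We call $(\hat x-\pi)^+$ the \emph{overcharge}. The hedging error does not involve $\Fc$. The bound on densities gives $\rho_\alpha\le\hat x+\alpha^{-1}\E[\ell(\hat x,\hat H)|\Fc]$, so
\begin{equation}\label{eq:compare}
\E(\rho_\alpha-\hat x)^+\le\alpha^{-1}\E\,\ell(\hat x,\hat H),\qquad
\Rp(\hat x)\le\Rh(\hat x,\hat H).
\end{equation}

For lower bounds we use a small subclass $\Cc\subset\Sc$. It consists of the markets in which $(y_n)$ is an irreducible aperiodic Markov chain on a finite set, no transition law admits arbitrage, $\pi$ equals the unconstrained price, and $\Fc$ is generated by $y_1,\dots,y_N$ and at most one further event.

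\subsection{Convergence rates}
For i.i.d.\ returns, the plugin hedge of least norm has a shortfall with probability at most $(d+1)/(N+1)$, by \cite{CC}. Both errors are then at most $C/(\alpha N)$. Under stationarity alone the plugin price still has a uniform rate, but a slower one, and no constant margin improves it.

\begin{Theorem}\label{thm:price}
Let $d\ge2$ and $\alpha N\ge N_0$. For every Borel $g:B\to[0,1]$,
\[
\sup_{\Sc}\Rp(\hat\pi_N)\le C(\alpha N)^{-(d+1)/(2d)}.
\]
Conversely, there is such a payoff, depending on $\alpha N$, for which
\[
\inf_{a\in\R}\ \sup_{\Cc}\Rp(\hat\pi_N+a)\ge c(\alpha N)^{-(d+1)/(2d)}.
\]
\end{Theorem}

The plugin hedge behaves much worse.

\begin{Theorem}\label{thm:hedge}
Let $d\ge2$. For every $g:B\to[0,1]$, every sequence $y_1,\dots,y_N\in B$ and all plugin hedges $\tilde H_n$,
\[
\frac1N\sum_{n=1}^N\big(g(y_n)-\hat\pi_{n-1}-\tilde H_{n-1}y_n\big)^+\le CN^{-2/(d+1)},
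\]
and this order is attained for some payoff and sequence. Moreover, for $N\ge32$ there are a payoff and a market in $\Cc$ in which every plugin hedge satisfies $\E\,\ell(\hat\pi_N,\tilde H_N)\ge cN^{-2/(d+1)}$.
\end{Theorem}

Both theorems are proved in Appendix \ref{app:plugin}.

\section{An improved estimator}\label{sec:impr}

\subsection{Adaptive margins and central hedges}
Extra capital leaves room to choose a hedge far from the constraints seen so far. While the plugin price keeps rising, a small margin causes no overcharge. When it stops rising it may have reached $\pi$, and the margin should shrink. The following sequential rule does this. Put
\[
f_n(H)=\max\Big(0,\ \max_{i\le n}\,\big(g(y_i)-Hy_i\big)\Big),\qquad\text{so that}\quad\hat\pi_n=\min_Bf_n.
\]

\begin{Defn}\label{def:rule}
Fix an integer $1\le M\le N$, and start from the cells $[i/M,(i+1)/M)$, $0\le i\le M$. At each date $n=1,\dots,N$:
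\begin{enumerate}
\item use the current cell $I_n$ which contains $\hat\pi_{n-1}$, and quote $x_n=\sup I_n+|I_n|$;
\item hold the centre of gravity $H_n$ of $K_n=\{H\in B\ |\ f_{n-1}(H)\le x_n\}$;
\item if $I_n$ has now been used $\lceil N/M\rceil$ times, replace it by its two half-open halves.
\end{enumerate}
\end{Defn}

Here $|I|$ is the length of $I$. By construction
\begin{equation}\label{eq:margin}
|I_n|<x_n-\hat\pi_{n-1}\le2|I_n|\le2/M,
\end{equation}
so the convex set $K_n$ has non-empty interior. The next theorem involves no probability.

\begin{Theorem}\label{thm:path}
For every $g:B\to[0,1]$ and all $y_1,\dots,y_N\in B$, the quotes $x_n$ and the shortfalls $\ell_n=(g(y_n)-x_n-H_ny_n)^+$ satisfy
\[
\sum_{n=1}^N(x_n-\hat\pi_N)^+\le\frac{16N}{M^2},\qquad
\#\{n\ |\ \ell_n>0\}\le16dM,\qquad
\sum_{n=1}^N\ell_n\le C\varphi_d(M).
\]
\end{Theorem}

In particular these bounds survive trends, seasonality and structural breaks. The proof is in Appendix \ref{app:impr}.

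\subsection{Minimax rates}
For $1\le k\le N$, let $(x^{(k)},H^{(k)})$ be the output of Definition \ref{def:rule} at date $k$ when its input is the $k-1$ most recent returns $y_{N-k+2},\dots,y_N$. Our estimator is
\begin{equation}\label{eq:est}
\hat x_N=\max\Big(\hat\pi_N,\ \frac1N\sum_{k=1}^Nx^{(k)}\Big),\qquad
\hat H_N=\frac1N\sum_{k=1}^NH^{(k)}.
\end{equation}

\begin{Prop}\label{prop:stat}
In every market in $\Sc$ we have $\hat\pi_N\le\hat x_N\le\hat\pi_N+2/M$ and
\[
\E(\hat x_N-\pi)^+\le\frac{16}{M^2},\qquad
\E\,\ell(\hat x_N,\hat H_N)\le\frac{C\varphi_d(M)}N.
\]
If $k$ is uniform on $\{1,\dots,N\}$ and independent of the returns, then $(x^{(k)},H^{(k)})$ satisfies the two displayed bounds as well, and has a shortfall with probability at most $16dM/N$. If the returns are ergodic and $M\to\infty$, then $\hat x_N\to\pi$ a.s.
\end{Prop}

\begin{proof}
The first claim follows from \eqref{eq:margin}, since the plugin price of a subsample is at most $\hat\pi_N$. By stationarity, $(x^{(k)},H^{(k)},y_{N+1})$ has the law of $(x_k,H_k,y_k)$ for each fixed $k$. Take expectations in Theorem \ref{thm:path}, divide by $N$ and use $\hat\pi_N\le\pi$. This proves the bounds for random $k$. Overcharge and shortfall are convex in $(x,H)$, so their bounds pass to the averages. Taking the maximum with $\hat\pi_N$ increases neither.

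Under ergodicity, $f_N(H)\to\operatorname{ess\,sup}\,(g(y_1)-Hy_1)^+$ a.s.\ for all $H$ in a countable dense subset of $B$. These functions are $1$-Lipschitz, so the convergence is uniform and $\hat\pi_N\to\pi$.
\end{proof}

Balancing the two bounds gives the optimal rate.

\begin{Theorem}\label{thm:main}
Let $d\ge1$, $\alpha\in(0,1]$ and $\alpha N\ge N_0$.
\begin{enumerate}
\item[(i)] With $M=\lceil(\alpha N)^{(d+1)/(3d+1)}\rceil$, the estimator \eqref{eq:est} satisfies
\[
\Rp(\hat x_N)\le\Rh(\hat x_N,\hat H_N)\le C\psi_d(\alpha N)
\]
for every Borel $g:B\to[0,1]$ and every market in $\Sc$.
\item[(ii)] There is such a payoff, depending on $\alpha N$, for which
\[
\inf_{\hat x,\hat H}\ \sup_{\Cc}\Rh(\hat x,\hat H)\ \ge\ \inf_{\hat x}\ \sup_{\Cc}\Rp(\hat x)\ \ge\ c\,\psi_d(\alpha N).
\]
\end{enumerate}
\end{Theorem}

The worst markets explain the exponent for $d\ge2$. Their plugin price climbs through $M$ levels and spends a fraction $1/M$ of the time at each. A seller who anticipates the next step overcharges by $M^{-2}$ on average if the climb ends. One who does not loses $M^{-2/(d+1)}$ at each of the $M$ steps.

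The limiting exponent $2/3$ cannot be improved even for an at-the-money straddle on one of the assets.

\begin{Cor}\label{cor:straddle}
Let $d\ge2$, $\alpha N\ge N_0$ and $g(y)=|y^d|$, where $y^d$ is the last coordinate. Then $\inf_{\hat x}\sup_{\Sc}\Rp(\hat x)$ lies between $c\,\psi_{d-1}(\alpha N)$ and $C\psi_d(\alpha N)$.
\end{Cor}

\section{Multiperiod results}\label{sec:multi}

We now measure safety by the probability of a shortfall, and allow $T\ge1$ periods. Let $g:B^T\to[0,1]$ be Borel. A strategy $H=(H_1,\dots,H_T)$ with $H_t:B^{t-1}\to B$ has gain
\[
H\circ y_{1:T}=\sum_{t=1}^TH_t(y_1,\dots,y_{t-1})\,y_t .
\]
Fix $\beta>0$. Let $\Hc$ be the set of strategies for which every coordinate of $H_2,\dots,H_T$ lies in the unit ball of the H\"older space $C^\beta$. For $T=1$ this means $\Hc=B$. Define
\[
\pi_T=\inf\{x\ge0\ |\ \exists H\in\Hc:\ x+H\circ y_{1:T}\ge g(y_{1:T})\ \text{a.s.}\}.
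\]
This price refers to the true joint law of $T$ consecutive returns. In the absence of arbitrage it is the usual superhedging price whenever $\Hc$ contains an optimal superhedge. Consider the minimax error
\[
R_{N,T}=\sup_g\ \inf_{\hat x,\hat H}\ \sup\ \Big\{\E(\hat x-\pi_T)^++\P\big(\hat x+\hat H\circ y_{N+1:N+T}<g(y_{N+1:N+T})\big)\Big\}.
\]
The inner supremum is over all stationary $B$-valued sequences. The infimum is over estimators with $\hat H\in\Hc$ which use $y_1,\dots,y_N$ and independent randomisation.

\begin{Theorem}\label{thm:multi}
\begin{enumerate}
\item[(i)] There are universal constants $c,C$ such that, for $N\ge Cd^{5/2}$,
\[
c\,(d/N)^{2/3}\le R_{N,1}\le48\,(d/N)^{2/3}.
\]
\item[(ii)] Let $T\ge2$, $\gamma=d(T-1)/\beta$ and $a=\min\{2/(3+\gamma),\,1/(1+\gamma)\}$. With constants depending on $d,T,\beta$, we have for $N\ge N_0$
\[
cN^{-a}\le R_{N,T}\le\begin{cases}CN^{-a},&\gamma\ne1,\\ CN^{-a}\log N,&\gamma=1.\end{cases}
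\]
\end{enumerate}
The lower bounds hold for ergodic arbitrage-free returns, even if $\hat H$ may be any predictable strategy.
\end{Theorem}

For $\gamma>1$ the exponent is the one which the usual covering argument gives for independent sample paths. For $\gamma<1$ the cost of following the rising price dominates. The proof is in Appendix \ref{app:multi}.

\appendix
\section{Additional results and proofs}\label{app}

\subsection{Additional results and proofs for Section \ref{sec:plugin}}\label{app:plugin}

The first lemma bounds the total shortfall of any rule which superhedges the past, provided its quotes have bounded upward variation.

\begin{Lem}\label{lem:caps}
Let $H_n,y_n\in B$ and $x_n\ge0$ satisfy $x_j+H_jy_i\ge g(y_i)$ for $1\le i<j\le N$. Put $X_n=\sum_{i<n}(x_{i+1}-x_i)^+$ and assume $X_N\le7$. If at most $F\ge1$ of the numbers $\ell_n=(g(y_n)-x_n-H_ny_n)^+$ are positive, then $\sum_n\ell_n\le C\varphi_d(F)$.
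\end{Lem}

\begin{proof}
We have $\ell_n\le2$, and for $i<j$ with $\ell_i>0$,
\begin{equation}\label{eq:cut}
\ell_i\le(H_j-H_i)y_i+X_j-X_i .
\end{equation}
If $\ell_n>4|y_n|$ and $n<N$, this gives $\ell_n\le2(X_{n+1}-X_n)$. The dates with $\ell_n>4|y_n|$ therefore contribute at most $16$.

For $s\in\{1,\frac12,\frac14,\dots\}$ let $A_s$ be the set of dates with $0<\ell_n\le4|y_n|$ and $s/2<|y_n|\le s$. Divide $A_s$ into at most $15/s$ groups according to the integer part of $2X_n/s$, and let $t_n$ be its fractional part. Put $u_n=y_n/|y_n|$. For $i<j$ in one group, dividing \eqref{eq:cut} by $|y_i|$ gives
\[
\ell_i/s\le(H_j-H_i)u_i+t_j-t_i=\min_{z\in D_j}zu_i-\min_{z\in D_i}zu_i ,
\]
where $D_n\subset3B$ is the ball with centre $H_n$ and radius $2-t_n$. Hence the cap of $D_i$ of height $\ell_i/(4s)\le1$ in direction $-u_i$ misses every later ball of the group, and these caps are pairwise disjoint. A cap of height $h\le1$ in a ball of radius at least $1$ contains a cone of height $h$ and base radius $\sqrt h$, so its volume is at least $ch^{(d+1)/2}$. Comparing volumes in each group and adding up,
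\[
\sum_{n\in A_s}\ell_n^{(d+1)/2}\le\frac{15}s\,Cs^{(d+1)/2}\le Cs^{(d-1)/2}.
\]
If $d\ge2$, sum over $s$ and apply H\"older's inequality to the at most $F$ positive terms. If $d=1$, each of the at most $1+\log_2F$ classes with $s\ge1/F$ contributes at most $C$, and each remaining term is at most $4/F$.
\end{proof}

The lower bounds rest on the following configuration.

\begin{Lem}\label{lem:stair}
Let $\kappa=1/(4\sqrt d)$. For every $M\ge1$ there are $h\in(0,\kappa]$, $\eps\in(0,1]$, and $p_j\in[\kappa,2\kappa]$, $H_j\in\kappa B$, $u_j\in\R^d$ with $|u_j|<1$, for $1\le j\le M$, such that
\begin{equation}\label{eq:stair}
p_j-p_i+(H_j-H_i)u_i\ge h,\qquad p_j-p_i-\eps(H_j-H_i)u_i\ge0\qquad(i<j).
\end{equation}
The $2M$ points $u_j,-\eps u_j$ are distinct, and $Mh\ge c\varphi_d(M)$. Moreover $\eps h\ge c/M$ if $d\ge2$, and $\eps h\ge c/M^2$ if $d=1$.
\end{Lem}

\begin{proof}
It suffices to obtain \eqref{eq:stair} and the lower bounds with $|p_j|,|H_j|,h\le C$ and $0<|u_j|\le1$. Indeed, we may multiply all $p_j,H_j,h$ by a small constant and add a constant to the $p_j$. The $p_j$ increase by \eqref{eq:stair}. We may therefore also halve $h$ and multiply each $u_j$ by its own factor in $[\frac12,1)$, and generic factors make the points distinct.

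\emph{The case $d=1$.} Let $L\ge1$ be minimal with $L2^L\ge M$. List the pairs $(t,l)$ with $0\le t<2^L$ and $0\le l<L$ lexicographically, and keep the first $M$. For the $j$th pair put
\[
H_j=2^{l-L},\quad u_j=2^{-l},\quad p_j=2ht+\eps j,\qquad\text{where }h=2^{-L},\ \eps=1/M.
\]
For $i<j$, the number $(H_j-H_i)u_i$ lies in $[-h,1]$, and it is at least $h$ if the two pairs have the same $t$. This gives \eqref{eq:stair}. The choice of $L$ gives $Mh\ge c\log(2M)$.

\emph{The case $d\ge2$.} Let $L\ge1$ be minimal with $2^{(d+1)L}\ge2M$. Consider the words
\[
(t;\,b_L,c_L;\,\dots;\,b_1,c_1),\qquad0\le t<\lfloor(4/3)^L\rfloor,\quad b_k\in\{0,1\}^{d-1},\quad c_k\in\{0,1,2\}.
\]
There are at least $2^{(d+1)L}/2\ge M$ of them. Keep the first $M$ in lexicographic order. Define $\zeta_k=3^{k/2}+\sum_{l<k}\zeta_l$, so that $\sum_{l\le k}\zeta_l=2^k\sum_{l=1}^k(\sqrt3/2)^l\le7\cdot2^k$. To the $j$th word attach
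\[
z_j=t3^L+\sum_kc_k3^{k-1}\in[0,4^L),\qquad v_j=\sum_k\zeta_kb_k\in\R^{d-1}.
\]
For $i<j$ put $D_{ij}=z_j-z_i+|v_j-v_i|^2$. Let $k(i,j)$ be the subscript of the first letter at which the two words differ, with $t$ having subscript $L+1$. We claim that
\begin{equation}\label{eq:D}
1\le D_{ij}\le49d\cdot4^{k(i,j)}.
\end{equation}
Write $k=k(i,j)$. If the first differing letter is $t$ or $c_k$, then $z_j-z_i\ge1$. If it is $b_k$, then $|v_j-v_i|\ge\zeta_k-\sum_{l<k}\zeta_l=3^{k/2}$, while $|z_j-z_i|\le3^k-1$. This proves the lower bound. For the upper bound, $|z_j-z_i|\le4^k$, and each coordinate of $v_j-v_i$ is at most $7\cdot2^k$ in modulus.

Put $\lambda_j=49d\sum_{l<j}4^{k(l,l+1)}$. Since $k(i,j)\le\max_{i\le l<j}k(l,l+1)$, we have $D_{ij}\le\lambda_j-\lambda_i$. If $k(l,l+1)=k$, then $l$ is a multiple of $(3\cdot2^{d-1})^{k-1}\ge6^{k-1}$. Hence
\[
\lambda_M\le49dM\sum_{k\ge1}4^k6^{1-k}\le CM .
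\]
Finally set $h=4^{-L}/(15\sqrt d)$, $\eps=\min(1,1/(Mh))$ and
\[
H_j=\big(2^{-L}v_j,\ 4^{-L}(z_j+|v_j|^2)\big),\qquad u_j=\frac{(-2^{1-L}v_j,\ 1)}{15\sqrt d},\qquad p_j=\eps h\lambda_j .
\]
Then $|H_j|,p_j\le C$, $0<|u_j|\le1$ and $(H_j-H_i)u_i=hD_{ij}$. So $1\le D_{ij}\le\lambda_j-\lambda_i$ gives \eqref{eq:stair}. Also $h\ge cM^{-2/(d+1)}$ and $\eps h=\min(h,1/M)\ge c/M$.
\end{proof}

Given this configuration, put $a_j=-\eps u_j$ and $Z=\{\pm e_1,\dots,\pm e_d\}$, and define
\begin{equation}\label{eq:g}
g(a_j)=p_j+H_ja_j,\qquad g(u_j)=p_j+H_ju_j+h,\qquad g=0\ \text{elsewhere}.
\end{equation}
Then $0\le g\le1/\sqrt d$, and we have three properties.
\begin{enumerate}
\item[(P1)] By \eqref{eq:stair}, $(p_j,H_j)$ superhedges $g$ on $Z\cup\{a_1,\dots,a_j\}\cup\{u_1,\dots,u_{j-1}\}$.
\item[(P2)] The measure $Q_j=(\delta_{a_j}+\eps\delta_{u_j})/(1+\eps)$ has mean zero, and $\int g\,dQ_j=p_j+\eps h/(1+\eps)$.
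\item[(P3)] If $x\le p_j$ and $x+Ha_j\ge g(a_j)$, then $g(u_j)-x-Hu_j\ge h$. This follows by integrating $g(y)-x-Hy$ against $Q_j$.
\end{enumerate}

\begin{Lem}\label{lem:chains}
Let $2\le M\le N/16$ and let $g$ be given by \eqref{eq:g}. There are markets in $\Cc$, with expectations $\E_1,\dots,\E_M$, such that every estimator $\hat x$, possibly with independent randomisation, satisfies at least one of
\[
\textup{(a)}\ \ \max_j\E_j(\hat x-\pi)^+\ge\frac{c\,\eps h}M,\qquad
\textup{(b)}\ \ \E_M(\rho_\alpha-\hat x)^+\ge c\min\Big(\eps h,\frac{Mh}{\alpha N}\Big).
\]
If $\hat x\le\hat\pi_N+\eps h/4$, then \textup{(b)} holds. Furthermore, $\E_M\,\ell(\hat\pi_N,\tilde H_N)\ge cMh/N$ for every plugin hedge.
\end{Lem}

\begin{proof}
\emph{Step 1: the chains.} Let $q=4M/N\le1/4$. A \emph{reset} is a jump to a uniform point of $Z$. Chain $J$ has states $Z\cup\{a_1,\dots,a_J\}\cup\{u_1,\dots,u_{J-1}\}$ and moves as follows.
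\begin{itemize}
\item From $Z$ it moves to $a_1$ with probability $1/N$, and otherwise resets.
\item From $a_j$ it resets with probability $1/N$, moves to $u_j$ with probability $q$, and otherwise stays. For $j=J$ the move to $u_j$ is replaced by a reset.
\item From $u_j$ it resets with probability $1/N$, and otherwise moves to $a_{j+1}$.
\end{itemize}
The chain is irreducible and aperiodic, and we start it from its invariant law. Every transition law charges all of $Z$, so none admits arbitrage. Remark \ref{rem:limit} applies with $\delta=1/\sqrt d$. By (P1), $\pi\le p_J$ in chain $J$. Equating the flows into and out of $Z$ shows that $Z$ has invariant mass at least $1/2$, and this mass is spread uniformly.

\emph{Step 2: common histories.} Let $\Gamma_j$ be the set of paths $(y_1,\dots,y_N)$ which start in $Z$, leave it, do not return, and end at $a_j$. Let $\mu$ be the law of chain $M$ started uniformly on $Z$. The transitions along such paths have the same probabilities in all chains $J\ge j$. Hence
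\begin{equation}\label{eq:dom}
\P_J\ge\mu/2\quad\text{on }\Gamma_j,\qquad J\ge j .
\end{equation}
Let $\xi$ be the chain which starts at $\xi_0=a_1$, moves from $a_i$ to $u_i$ with probability $q'=q/(1-1/N)\in[q,2q]$ and otherwise stays, and moves from $u_i$ to $a_{i+1}$. We stop it at $u_M$. Summing over the time of leaving $Z$ gives
\[
\mu(\Gamma_j)=\frac1N\Big(1-\frac1N\Big)^{N-2}\ \sum_{m=0}^{N-2}\P(\xi_m=a_j).
\]
The time at which $\xi$ reaches $a_j$ has mean at most $M/q+M\le5N/16$, so it is at most $5N/8$ with probability at least $1/2$. For each integer $0\le i\le1/(2q')$, the chain then stays for $i$ further steps with probability at least $1/2$. There are at least $N/(16M)$ such integers, and all are at most $N/16$. Therefore
\begin{equation}\label{eq:mass}
\mu(\Gamma_j)\ge1/(64eM).
\end{equation}

\emph{Step 3: the information.} For $J<M$ let $\Fc=\sigma(y_1,\dots,y_N)$. In chain $M$, for $j<M$, let $\nu_j$ put mass $\alpha\eps/(1+\eps)$ on $u_j$ and the rest on $a_j$. The transition law from $a_j$ dominates $w\nu_j$, where $w=\min(1/2,\,q/(\alpha\eps))$. On an extended probability space there is thus an event $\Theta$ with the following properties on $\{y_N=a_j\}$, $j<M$. Given $y_1,\dots,y_N$, it has probability $w$. Given in addition that $\Theta$ occurs, $y_{N+1}$ has law $\nu_j$. Let $\Fc=\sigma(y_1,\dots,y_N,\Theta)$. Since $dQ_j/d\nu_j\le1/\alpha$, (P2) gives
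\begin{equation}\label{eq:rho}
\rho_\alpha\ge p_j+\eps h/2\quad\text{on }\Theta\cap\{y_N=a_j\}.
\end{equation}

\emph{Step 4: the alternative.} Let $A_j=\Gamma_j\cap\{\hat x>p_j+\eps h/4\}$, with any randomisation included in $\mu$. If $\mu(A_j)\ge\mu(\Gamma_j)/2$ for some $j$, then (a) follows in chain $j$ from $\pi\le p_j$, \eqref{eq:dom} and \eqref{eq:mass}. Otherwise, by \eqref{eq:dom}--\eqref{eq:rho},
\[
\E_M(\rho_\alpha-\hat x)^+\ge\sum_{j<M}\frac{\mu(\Gamma_j\setminus A_j)}2\,w\,\frac{\eps h}4\ge c\,w\eps h,
\]
which is (b). By (P1), $\hat\pi_N\le p_j$ $\mu$-a.s.\ on $\Gamma_j$. So all $A_j$ are null if $\hat x\le\hat\pi_N+\eps h/4$.

Finally, by (P3) every plugin hedge has shortfall at least $h$ on $\Gamma_j\cap\{y_{N+1}=u_j\}$. In chain $M$ the union of these events has probability at least $cq$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
Take $M=\lceil(\alpha N)^{(d+1)/(2d)}\rceil$. Then $2\le M\le N/16$ if $N_0$ is large, and both $1/M$ and $\varphi_d(M)/(\alpha N)$ are of the claimed order. Proposition \ref{prop:stat}, whose proof does not use this theorem, and \eqref{eq:compare} give
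\[
\Rp(\hat\pi_N)=\E(\rho_\alpha-\hat\pi_N)^+\le\frac2M+\frac{C\varphi_d(M)}{\alpha N}.
\]
For the converse take $g$ from \eqref{eq:g}. If $a\le\eps h/4$, use Lemma \ref{lem:chains}(b). If $a>\eps h/4$, use the constant chain $y_n=0$, in which the overcharge is $a\ge c/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hedge}]
The upper bound is Lemma \ref{lem:caps} with $x_n=\hat\pi_{n-1}$ and $F=N$. For $N\ge2$ it is attained by \eqref{eq:g}, with $M=N$, along the sequence $a_1,u_1,a_2,u_2,\dots$. Indeed, by (P1) and (P3) each $u_j$ causes a shortfall of at least $h\ge cN^{-2/(d+1)}$. The last claim is Lemma \ref{lem:chains} with $M=\lfloor N/16\rfloor$.
\end{proof}

\subsection{Proofs for Section \ref{sec:impr}}\label{app:impr}

We use Gr\"unbaum's inequality \cite{Gr}: a closed half-space which contains the centre of gravity of a convex body contains at least a fraction $1/e$ of its volume.

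\begin{proof}[Proof of Theorem \ref{thm:path}]
\emph{Step 1: overcharge.} Say that a cell of length $2^{-k}/M$ has generation $k$. For later use, allow such a cell to be split after $\tau_k$ uses. If $x_n>\hat\pi_N$, then $\inf I_n\le\hat\pi_N<\inf I_n+2|I_n|=x_n$. This holds for at most two cells of each generation, so
\begin{equation}\label{eq:over}
\sum_n(x_n-\hat\pi_N)^+\le\frac4M\sum_k\tau_k2^{-k},
\end{equation}
where the sum is over the generations used. For $\tau_k=\lceil N/M\rceil\le2N/M$ this is at most $16N/M^2$.

\emph{Step 2: changes of cell.} Since $\hat\pi_n$ is non-decreasing, each cell is used on consecutive dates. At most $M$ cells are split, so at most $3M+1$ cells ever exist. Thus $I_{n+1}\ne I_n$ for at most $3M$ dates $n<N$. Put $\Delta_n=\hat\pi_n-\hat\pi_{n-1}$. At such a date,
\begin{equation}\label{eq:change}
|I_{n+1}|\ge|I_n|/2,\qquad\Delta_n\le(2+M\Delta_n)|I_{n+1}| .
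\end{equation}
This is clear if $I_{n+1}$ has generation $0$. Otherwise its parent $J$ was used at some date $m\le n$. It contains $\hat\pi_{m-1}$ and $\hat\pi_n$, hence also $\hat\pi_{n-1}$. So $\Delta_n\le|J|=2|I_{n+1}|$, and $I_n\subseteq J$ because the partitions refine.

\emph{Step 3: the number of shortfalls.} Consider the potential
\[
V_n=\frac{\operatorname{vol}(K_n)}{(M|I_n|)^d\operatorname{vol}(B)} .
\]
Then $V_1\le1$. Let $H^*$ minimise $f_{n-1}$ on $B$, and let $t=|I_n|/2$. As $f_{n-1}$ is $1$-Lipschitz, \eqref{eq:margin} gives $(1-t)H^*+tB\subseteq K_n$. Hence $V_n\ge(2M)^{-d}$.

If $I_{n+1}=I_n$, then $K_{n+1}\subseteq K_n$. If moreover $\ell_n>0$, then no $H$ with $Hy_n\le H_ny_n$ lies in $K_{n+1}$, so $V_{n+1}\le(1-1/e)V_n$ by Gr\"unbaum's inequality.

If $I_{n+1}\ne I_n$, put $\lambda=(4+M\Delta_n)|I_{n+1}|/|I_n|$. By \eqref{eq:margin} and \eqref{eq:change} we have $\lambda\ge1$ and $x_{n+1}-\hat\pi_{n-1}\le\lambda(x_n-\hat\pi_{n-1})$. Convexity of $f_{n-1}\le f_n$ then gives $H^*+\lambda^{-1}(K_{n+1}-H^*)\subseteq K_n$. Therefore
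\[
V_{n+1}\le(4+M\Delta_n)^dV_n\le\big(4e^{M\Delta_n/4}\big)^dV_n .
\]
Let $F'$ count the dates $n<N$ with $I_{n+1}=I_n$ and $\ell_n>0$. Since $\sum_n\Delta_n\le1$,
\[
(2M)^{-d}\le V_N\le(1-1/e)^{F'}\,4^{3dM}e^{dM/4}.
\]
With $\log(2M)\le M$ this yields $F'\le12dM$. There are thus at most $F'+3M+1\le16dM$ shortfalls.

\emph{Step 4: their size.} The quote moves only when the cell changes, and then $x_{n+1}-x_n\le\Delta_n+2/M$. Its upward variation is at most $1+3M\cdot2/M=7$. Since $H_n\in K_n$, Lemma \ref{lem:caps} applies with $F=16dM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the stated $M$, both $M^{-2}$ and $\varphi_d(M)/(\alpha N)$ are at most $C\psi_d(\alpha N)$. So (i) follows from Proposition \ref{prop:stat} and \eqref{eq:compare}.

For (ii), Lemmas \ref{lem:stair} and \ref{lem:chains} show that every estimator satisfies
\[
\sup_{\Cc}\Rp(\hat x)\ge c\min\Big(\frac{\eps h}M,\ \frac{\varphi_d(M)}{\alpha N}\Big),\qquad2\le M\le N/16 .
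\]
If $d\ge2$, then $\eps h/M\ge cM^{-2}$, and we take $M$ as in (i). If $d=1$, then $\eps h/M\ge cM^{-3}$, and we take $M=\lceil(\alpha N)^{1/4}\rceil$. For large $N_0$ both choices are admissible and give $c\,\psi_d(\alpha N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:straddle}]
Only the lower bound is new. Take the chains $(y_n)$ of Lemma \ref{lem:chains} in dimension $d-1$, and call their payoff $g_0$. With independent fair signs $\sigma_n$, let the returns be $\frac12(y_n,\sigma_ng_0(y_n))\in B$. The straddle pays $g_0(y_n)/2$. In chain $j$ it is superhedged from capital $p_j/2$ by $(H_j,0)$. Combining $Q_j$ with a fair sign gives \eqref{eq:rho} with its right-hand side halved. The observed signs amount to independent randomisation. Step 4 of Lemma \ref{lem:chains} therefore applies to $2\hat x$, and we conclude as in Theorem \ref{thm:main}(ii).
\end{proof}

\subsection{Additional results and proofs for Section \ref{sec:multi}}\label{app:multi}

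\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:multi}]
For (i), use the randomised estimator of Proposition \ref{prop:stat} with $M=\lceil(N/d)^{1/3}\rceil$.

For (ii), recall that the unit ball of $C^\beta$ on a convex body in $\R^D$ has entropy at most $Cs^{-D/\beta}$ at scale $s$ in the uniform norm \cite[Thm.~2.7.1]{VW}. For $s\le1$ there is thus a finite set $\Hc_s\subset\Hc$ with $\log|\Hc_s|\le Cs^{-\gamma}$ whose gains approximate those of $\Hc$ uniformly within $s$.

Let $n=\lfloor N/T\rfloor$, and cut the last $nT$ returns into blocks $\omega_1,\dots,\omega_n$. Together with $\omega_{n+1}=y_{N+1:N+T}$ they form a stationary sequence. Generate quotes $x_1,\dots,x_n$ as in Definition \ref{def:rule}, with two changes. First, $\hat\pi_i$ is now the infimum of the capitals $x\ge0$ from which some $H\in\Hc$ superhedges on $\omega_1,\dots,\omega_i$. It is at most $\pi_T$ a.s. Second, a cell of generation $k$ is split after
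\[
\tau_k=\lceil2^{\theta k}n/m\rceil
\]
uses, where $\theta=(1+\gamma)/2$ and $1\le M\le m\le n$.

At date $i$, draw a strategy uniformly among the elements of $\Hc_{|I_i|}$ which superhedge on $\omega_1,\dots,\omega_{i-1}$ from capital $x_i$. This set is non-empty by \eqref{eq:margin}. While one cell $I$ is in use, these sets decrease. Given the returns, the probability of a shortfall at date $i$ is the fraction of the set which $\omega_i$ removes. Except at the last use of $I$, this fraction is at most the decrease in the logarithm of the cardinality. So $I$ accounts for at most $1+\log|\Hc_{|I|}|\le C|I|^{-\gamma}$ expected shortfalls.

At most $n/\tau_k\le m2^{-\theta k}$ cells of generation $k$ are split. Hence generation $k$ is used only if $2^{\theta(k-1)}\le m$, and at most $Cm2^{-\theta k}$ of its cells are used. Draw the window length uniformly, as in Proposition \ref{prop:stat}. By \eqref{eq:over}, and since $\theta-1=\gamma-\theta=(\gamma-1)/2$,
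\[
R_{N,T}\le C\Big(\frac1{mM}+\frac{mM^\gamma}n\Big)\sum_{k\ge0:\ 2^{\theta(k-1)}\le m}2^{(\gamma-1)k/2}.
\]
If $\gamma\le1$, take $m=M=\lceil n^{1/(3+\gamma)}\rceil$. The sum is bounded for $\gamma<1$, and at most $C\log n$ for $\gamma=1$. If $\gamma>1$, take $M=1$ and $m=\sqrt n$. The sum is then at most $Cm^{(\gamma-1)/(\gamma+1)}$, which gives $Cn^{-1/(1+\gamma)}$.
\end{proof}

For the lower bounds, let $\Gc$ be a finite symmetric set which spans $\R^d$ and lies in $\{\sum_k|y^k|\le1/2\}$. A \emph{site} is a pair $(\xi,k)\in\Gc^{T-1}\times\{1,\dots,d\}$, and $S$ is the number of sites. Call $\eta>0$ \emph{admissible} if, for every assignment $\sigma$ of signs to the sites, there is $H^\sigma\in\Hc$ such that $H^\sigma_t=0$ for $t<T$, all coordinates of $H^\sigma_T$ are bounded by $\eta$, and the $k$th coordinate of $H^\sigma_T(\xi)$ is $\eta\sigma(\xi,k)$ at each site.

\begin{Lem}\label{lem:shocks}
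Let $\eta\le1/(3M)$ be admissible, and suppose $\Delta:=\lfloor N/M\rfloor\ge\max(S,2T)$. Then $R_{N,T}\ge c_T\min(\eta/M,\,SM/N)$, where $c_T>0$ depends only on $T$. This holds for ergodic arbitrage-free returns and arbitrary predictable $\hat H$.
\end{Lem}

\begin{proof}
Choose distinct $t_1,\dots,t_M\in(\frac12,1]$. Let $g(y_{1:T})=(2j+t_j)\eta$ if $|y_T|=t_j$, and $g=0$ otherwise.

Fix sign assignments $\sigma_1,\dots,\sigma_M$ and $J\le M$. A \emph{cycle} consists of $N+T$ quiet dates followed by $M$ phases of $\Delta$ dates each. Returns are independent and uniform on $\Gc$, with one exception. At a date in a phase $j\le J$ whose $T-1$ preceding returns $\xi$ all lie in $\Gc$, a \emph{shock} occurs with probability $q=2^{-T-1}S/\Delta\le1/4$. Then $k$ is drawn uniformly and the return is $\sigma_j(\xi,k)t_je_k$. Concatenate independent cycles and shift time uniformly over one cycle. The resulting process $J$ is stationary and ergodic. Each conditional law charges all of $\Gc$, so there is no arbitrage.

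In process $J$, the strategy $H^{\sigma_J}$ superhedges from capital $2J\eta$. Indeed, it gains $\eta t_J$ on a path which ends in a shock of phase $J$. On any other path it loses at most $\eta$, and the payoff is at most $(2J-1)\eta$. So $\pi_T\le2J\eta$.

Now draw all signs independently and uniformly. It suffices to bound the error averaged over the signs. Let $\Gamma_j$ be the event that the dates $N+1,\dots,N+T$ lie in phase $j$. Then $\P(\Gamma_j)\ge(\Delta-T+1)/(3N)\ge1/(12M)$. On $\Gamma_j$ the sample lies in the current cycle, so its law is the same for all $J\ge j$. If $\P(\hat x\ge(2j+\frac12)\eta\,|\,\Gamma_j)\ge\frac12$ for some $j$, the mean overcharge in process $j$ is at least $\eta/(48M)$.

Otherwise take $J=M$, fix $j$ and work on $\Gamma_j$. Let $U$ be the fraction of sites shocked in the current phase up to date $N$, so that $\E[U|\Gamma_j]\le q\Delta/S=2^{-T-1}$. Condition on the shift, the sample and the estimator's randomisation, and suppose $\hat x<(2j+\frac12)\eta$. With probability at least $2^{1-T}$ the next $T-1$ returns contain no shock. They are then uniform on $\Gc^{T-1}$, and by symmetry $\hat H$ makes no profit on them with probability at least $2^{1-T}$. A shock follows with probability $q$, and its site has already been shocked in this phase with probability $U$. At a new site the sign is fair and independent of everything observed, so the last trade makes no profit with probability at least $\frac12$. If no profit is made there is a shortfall, because $t_j>\frac12$. Thus the conditional probability of a shortfall is at least $2^{-T}q\,(2^{1-T}-U)^+$, and
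\[
\P(\text{shortfall}\,|\,\Gamma_j)\ge2^{-T}q\,\big(2^{-T}-\E[U|\Gamma_j]\big)\ge2^{-2T-1}q .
\]
Summing over the disjoint events $\Gamma_j$ gives a probability of at least $c_TSM/N$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:multi}]
For $T=1$ take $\Gc=\{\pm e_k/2\}$. Then $S=d$, and every $\eta\le1/\sqrt d$ is admissible. Apply Lemma \ref{lem:shocks} with $M=\lceil(N/d)^{1/3}\rceil$ and $\eta=1/(3M)$. Its hypotheses hold for $N\ge Cd^{5/2}$.

For $T\ge2$ and small $\eta$, let $\Gc$ be the part of the lattice $A\eta^{1/\beta}\mathbb Z^d$ in $\{\sum_k|y^k|\le1/2\}$. Then $S$ is of order $\eta^{-\gamma}$. Centre at each point of $\Gc^{T-1}$ a rescaled copy of a fixed smooth bump, with height $\eta$ and radius one third of the mesh. If $A=A(d,T,\beta)$ is large, every signed sum of these bumps lies in the unit ball of $C^\beta$, so $\eta$ is admissible. Apply Lemma \ref{lem:shocks} twice. The choice $M=\lceil N^{1/(3+\gamma)}\rceil$, $\eta=1/(3M)$ gives $cN^{-2/(3+\gamma)}$. The choice $M=1$, $\eta=N^{-1/(1+\gamma)}$ gives $cN^{-1/(1+\gamma)}$. In both cases $SM/N\to0$, so the hypotheses hold for large $N$.
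\end{proof}

\end{document}
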